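\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\reg}{\operatorname{R}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Rdet}{\mathcal{R}_{\mathrm{fair}}}
\newcommand{\Rrand}{\widehat{\mathcal{R}}_{\mathrm{fair}}}

\title{Exact Algorithms and Optimal Derandomization\\ for Fair Portfolio Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of offering $p$ portfolios to $n$ consumers, divided into $g$ groups, so that the worst-off group loses as little return as possible. Diana et al.\ gave an algorithm that approximates the best \emph{lottery} over menus of $p$ products, and proved that a single menu of $gp$ products can match that lottery.

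We show that $p+g-1$ products suffice, and that this number is optimal for all $p\ge1$ and $g\ge2$. We also compute the best lottery exactly, and turn it into one menu of $p+O(g\log(2+p/g))$ products with no loss for any group. Both algorithms take time nearly linear in $n$ and polynomial in $g$. Finally, we determine up to constant factors how much is lost when fewer extra products are allowed, and show that removing the logarithm in polynomial time would improve the known algorithms for necklace splitting.
\end{abstract}

\section{Introduction}

An investment firm with many consumers can maintain only a few portfolios. In the model of Diana et al.~\cite{diana}, a consumer accepts only products whose risk is within her tolerance, and her \emph{regret} is the return she gives up relative to a portfolio built for her alone. The $n$ consumers form $g$ groups, and the firm chooses $p$ products so that the largest average regret of a group is small. It may commit to one menu (\emph{ex post} fairness), or draw a menu from a lottery and measure regret in expectation (\emph{ex ante} fairness). Lotteries can be better by a factor of $g$.

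The central result of~\cite{diana}, their Theorem~4, is an algorithm for the \emph{ex ante} problem. After $T$ rounds and $O(Tn^2p)$ time, it returns a lottery within $B(\sqrt{2\ln g/T}+\ln g/T)$ of optimal, where $B$ bounds the returns. To obtain a single menu, they merge the $T$ menus and prune the union with a heuristic. A few extra products were enough in their experiments, but the best bound they prove for matching the \emph{ex ante} optimum is $gp$ products (their Theorem~3). In this paper we remove the additive error, and we attain the \emph{ex ante} optimum \emph{ex post} with an additive, rather than multiplicative, increase in the number of products.

\paragraph{Related Work.}
The closest line of work is socially fair clustering, which has the same objective with metric costs. In our notation and for the median cost, Abbasi et al.~\cite{abv} obtain an $O(1/\varepsilon)$ approximation with $p/(1-\varepsilon)$ centers, Makarychev and Vakilian~\cite{mv} an $O(\log g/\log\log g)$ approximation with $p$ centers, and Ghadiri et al.~\cite{gsv} a $5+2\sqrt6$ approximation with $p+g$ centers. These results hold in general metrics, and all of them lose a factor in cost. The partition set cover algorithm of Inamdar and Varadarajan~\cite{iv} meets $g$ coverage targets exactly. On intervals it uses $O(\log g)$ times as many points as the best deterministic solution. We know of no earlier result, even on the line, that loses nothing in cost and adds only $O(g)$ products.

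We borrow several ideas. Rounding one binary digit at a time comes from discrepancy theory~\cite{bs,lsv}. Stromquist and Woodall~\cite{sw} used repeated bisection of measures in which the overhead of earlier steps is itself halved. Grandoni et al.~\cite{grsz} used such splittings to combine matchings under several budgets, and Goldberg et al.~\cite{ghims} rounded up the cut items of a consensus halving to obtain agreeable sets. Our efficient splitting routine is that of Alon and Graur~\cite{ag}. Integrality of the median relaxation on a line, for a single objective, is known~\cite{hhlls}.

\paragraph{Our Results and Techniques.}
In Section~\ref{sec:ante}, we solve the \emph{ex ante} problem exactly in time nearly linear in $n$. This step combines standard tools~\cite{madow,gls,wilber}. Section~\ref{sec:post} contains our main contribution. In Section~\ref{sec:halve}, we show how to halve the denominator $q$ of a fractional menu without hurting any group, at a cost of about $g/q$ products. These costs form a geometric series, which gives the bound $p+g-1$ in Section~\ref{sec:opt} (Theorem~\ref{thm:main}) and a fast algorithm with $p+O(g\log(2+p/g))$ products in Section~\ref{sec:fast} (Theorem~\ref{thm:fast}). In Section~\ref{sec:sep}, we prove that $p+g-1$ is optimal, treat smaller budgets, and relate the logarithm to necklace splitting. Appendix~\ref{app:general} extends the bound $p+g-1$ to clustering on the line.

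\section{Model and Preliminaries}

\subsection{Regret and Group Fairness}

An instance $S$ consists of $n$ consumers, partitioned into nonempty groups $G_1,\dots,G_g$. Let $t_1<\dots<t_m$ be their distinct risk tolerances, which we call \emph{levels}. The best return at risk $\tau\ge0$ is $r(\tau)$, where $r$ is non-decreasing and $r(0)=0$. Write $r_i=r(t_i)\le B$, and let $r_0=0$ be the return of cash, which is always available.

As observed in~\cite{diana}, products may be placed at levels without loss. A \emph{menu} is therefore a set $\cv\subseteq[m]$, and $C_p$ denotes the menus of size at most $p$. If $a_{ki}$ is the fraction of $G_k$ at level $i$, the regrets of a consumer at level $i$ and of a group are
\[
\reg_i(\cv)=r_i-\max\{r_j: j\in\cv\cup\{0\},\ j\le i\},
\qquad
\reg_{G_k}(\cv)=\sum_{i}a_{ki}\reg_i(\cv).
\]
The \emph{ex post} and \emph{ex ante} optima are
\[
\Rdet(S,p)=\min_{\cv\in C_p}\max_k\reg_{G_k}(\cv),
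\qquad
\Rrand(S,p)=\min_{\mathcal C\in\Delta(C_p)}\max_k\E_{\cv\sim\mathcal C}[\reg_{G_k}(\cv)].
\]

For running times we assume that $1\le p\le n$ and that the $r_i$ are given as $b$-bit integers. (Rounding arbitrary returns down to multiples of $\varepsilon$ changes each regret by at most $\varepsilon$, and gives $b=O(\log(B/\varepsilon))$.) \emph{Near-linear time} means $n\cdot\poly(g,b,\log n)$. We do not optimize this polynomial, so the algorithm of~\cite{diana} may be faster when $g$ is very large and coarse accuracy is acceptable. Our existence results hold for real returns.

\subsection{Fractional Menus}

\begin{definition}
An \emph{interval cost} is a function $f(\cv)=\sum_I W(I)\,\ind{\cv\cap I=\emptyset}$, where $I$ ranges over the intervals of $[m]$ and $W\ge0$. We extend it to \emph{fractional menus} $y\in\R^m_{\ge0}$ by
\[
f(y)=\sum_I W(I)\,\bigl(1-y(I)\bigr)_+,\qquad y(I)=\sum_{i\in I}y_i .
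\]
\end{definition}

The extension is continuous, convex and non-increasing. If $y$ is integral, $f(y)$ is the cost of its support. We write $\|y\|=y([m])$. Individual regrets, and hence group regrets, are interval costs, because
\begin{equation}\label{eq:interval}
\reg_i(\cv)=\sum_{h=1}^{i}(r_h-r_{h-1})\,\ind{\cv\cap[h,i]=\emptyset}.
\end{equation}

\begin{lemma}\label{lem:marg}
\begin{enumerate}
\item If a lottery has marginals $y_i=\Pr[i\in\cv]$, then $f(y)\le\E[f(\cv)]$ for every interval cost $f$.
\item If $\|y\|\le p$, there is a lottery over $C_p$ with $\E[f(\cv)]=f(y)$ for every interval cost $f$.
\end{enumerate}
Consequently, $\Rrand(S,p)=\min_{\|y\|\le p}\max_k\reg_{G_k}(y)$.
\end{lemma}

\begin{proof}
The first part is Jensen's inequality. For the second, use systematic sampling~\cite{madow}. Let $Y_i=y_1+\dots+y_i$, draw $\theta$ uniformly from $(0,1]$, and include $i$ when $(Y_{i-1},Y_i]$ meets $\theta+\Z$. At most $p$ levels are included. The interval $I=[h,i]$ is missed exactly when $(Y_{h-1},Y_i]$ avoids $\theta+\Z$, which has probability $(1-y(I))_+$.
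\end{proof}

\section{An Exact Algorithm for \emph{ex ante} Fairness}\label{sec:ante}

By Lemma~\ref{lem:marg}, it is enough to meet the budget of $p$ products in expectation. We can then replace the budget by a price per product, which makes best responses computable in linear time.

\begin{thm}\label{thm:ante}
A fractional menu $y$ with $\|y\|\le p$ and $\max_k\reg_{G_k}(y)=\Rrand(S,p)$ can be computed deterministically in near-linear time. Its coordinates have a common denominator of $\poly(g,b,\log n)$ bits. Systematic sampling from $y$ is an optimal lottery.
\end{thm}

\begin{proof}
Consider the linear program that minimizes $z$ over distributions $\pi$ on \emph{all} menus, subject to $\E_\pi[\reg_{G_k}(\cv)]\le z$ for each $k$ and $\E_\pi|\cv|\le p$. By Lemma~\ref{lem:marg}, its value is $\Rrand(S,p)$, and the marginals of an optimal $\pi$ are the desired $y$. The dual has $g+2$ variables:
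\[
\max\Bigl\{u-p\nu\ :\ \lambda\in\Delta([g]),\ \ \nu\ge0,\ \ u\le\sum_k\lambda_k\reg_{G_k}(\cv)+\nu|\cv|\ \text{ for all }\cv\subseteq[m]\Bigr\}.
\]
Each constraint has encoding length $O(g(b+\log n))$.

We use the following form of the ellipsoid method~\cite[Section~6.5]{gls}. Suppose a rational linear program has a finite optimum, and an oracle returns a violated constraint at any infeasible point. Then an optimal solution of its dual, supported on returned constraints, can be found with time and number of oracle calls polynomial in the dimension and in the maximum encoding length of the objective and of a single constraint. Here this yields an optimal $\pi$, of total encoding length $\poly(g,b,\log n)$, after $\poly(g,b,\log n)$ calls.

After checking the constraints on $\lambda$ and $\nu$, the oracle must minimize $\sum_k\lambda_k\reg_{G_k}(\cv)+\nu|\cv|$. Put $V_i=\sum_{j\ge i}\sum_k\lambda_ka_{kj}$. The weighted return of the menu $i_1<\dots<i_s$ is $\sum_l(r_{i_l}-r_{i_{l-1}})V_{i_l}$, where $i_0=0$. The best value of weighted return minus $\nu|\cv|$ is therefore $\max_{0\le i\le m}F_i$, where
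\[
F_0=0,\qquad F_i=r_iV_i-\nu+\max_{0\le j<i}(F_j-r_jV_i).
\]
The inner maximum evaluates the upper envelope of the lines $x\mapsto F_j-r_jx$. The lines arrive in order of slope and the query points $V_i$ are monotone. Keeping the envelope in a double-ended queue, in which each line is inserted and deleted at most once, takes $O(m)$ arithmetic operations in total (compare~\cite{wilber}). Each call thus takes near-linear time.
\end{proof}

\section{\emph{ex post} Fairness with Few Additional Products}\label{sec:post}

In this section we round a fractional menu to an integral one without increasing the regret of any group. We view a fractional menu with denominator $q$ as a sorted list of tokens of mass $1/q$. Keeping the odd tokens or the even tokens, and doubling their mass, halves the denominator. This preserves costs on average, but either choice can hurt a given group. We will instead switch between the two parities at a few places, and pay only $1/q$ for each switch.

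\subsection{A Halving Step}\label{sec:halve}

\begin{definition}
A \emph{$K$-splitting} of $u_1,\dots,u_N\in\R^d$ is a step function $\sigma:(0,N)\to\{-1,1\}$ that changes sign at no more than $K$ points, called \emph{cuts}, such that the numbers $x_j=\int_{j-1}^j\sigma$ satisfy $\sum_jx_ju_j=0$.
\end{definition}

The Hobby--Rice theorem~\cite{hr} states that any $d$ integrable real functions on an interval are all orthogonal to some $\pm1$-valued step function with at most $d$ sign changes. Apply it to the coordinates of the function equal to $u_j$ on $(j-1,j]$. It follows that \emph{every sequence in $\R^d$ has a $d$-splitting}.

\begin{lemma}[Halving]\label{lem:halve}
Let $f_1,\dots,f_d$ be interval costs, let $q$ be even, and let $y\in\frac1q\Z^m_{\ge0}$ and $N=q\|y\|$. There is a sequence of $N$ vectors in $\R^d$ such that any $K$-splitting of it yields $y^+,y^-\in\frac2q\Z^m_{\ge0}$ with the following properties:
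\begin{enumerate}
\item[(a)] $f_k(y^\pm)\le f_k(y)$ for $k=1,\dots,d$;
\item[(b)] $\frac12\bigl(f(y^+)+f(y^-)\bigr)\le f(y)$ for every interval cost $f$;
\item[(c)] $q\|y^\pm\|\le N+K+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $N=0$ is trivial. Otherwise, put $qy_i$ tokens at level $i$, and number the tokens $1,\dots,N$ in order of level. An interval $I$ holds $\ell(I)=q\,y(I)$ consecutive tokens. Call $I$ \emph{active} if $\ell(I)$ is odd and less than $q$, and in that case let $e(I)$ be its last token. With $W_k$ the weights of $f_k$, define $v_j\in\R^d$ by
\[
(v_j)_k=\sum_{I\text{ active},\ e(I)=j}W_k(I).
\]
The sequence to be split is $u_j=(-1)^jv_j$. Given a $K$-splitting, set $z_j=(-1)^jx_j\in[-1,1]$, so that
\begin{equation}\label{eq:balance}
\sum_jz_jv_j=0 .
\end{equation}
Let $D$ be the set of tokens $j$ for which $(j-1,j]$ contains a cut. For $j\notin D$ we have $z_j\in\{-1,1\}$. Define
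\[
T^\pm=D\cup\{j\notin D:z_j=\pm1\},
\]
and let $y^\pm$ give mass $2/q$ to each token of $T^\pm$. If neither $j$ nor $j+1$ is in $D$, then $x_j=x_{j+1}$ and $z_j=-z_{j+1}$. Hence \emph{each of $T^+$ and $T^-$ contains at least one of any two consecutive tokens}.

\emph{Costs.} By pairing tokens from the left, $T^\pm$ contains at least $\lfloor\ell(I)/2\rfloor$ tokens of $I$. If $\ell(I)$ is even, this gives $y^\pm(I)\ge y(I)$. If $\ell(I)$ is odd and greater than $q$, it gives $y^\pm(I)\ge1$. So $(1-y^\pm(I))_+\le(1-y(I))_+$ whenever $I$ is not active.

Now let $I$ be active, so that $y(I)\le1-1/q$. If $e(I)\in T^\pm$, then $y^\pm(I)\ge y(I)+1/q$, and $\pm z_{e(I)}\le1$. Otherwise $y^\pm(I)\ge y(I)-1/q$, and $\pm z_{e(I)}=-1$. In both cases,
\begin{equation}\label{eq:key}
\bigl(1-y^\pm(I)\bigr)_+\le\bigl(1-y(I)\bigr)_+\mp\frac{z_{e(I)}}q .
\end{equation}
Multiplying by $W_k(I)$, summing over intervals and using~\eqref{eq:balance} proves (a). Averaging~\eqref{eq:key} over the two signs proves (b).

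\emph{Size.} Fix $T\in\{T^+,T^-\}$, and let $P$ be the number of pairs $\{j,j+1\}$ contained in $T$. We claim that $P\le K$. Every such pair meets $D$. Consider a maximal run $\{j,\dots,j+L-1\}$ of $D$. The interval $(j-1,j+L-1]$ contains $\kappa\ge L$ cuts, and at most $L+1$ pairs meet the run. It suffices to show that at most $\kappa$ of these pairs lie in $T$.

This is clear if $\kappa>L$, or if the run contains token $1$ or token $N$. In the remaining case $x_{j+L}=(-1)^Lx_{j-1}$, so $z_{j+L}=-z_{j-1}$. One of the two neighbors of the run is then outside $T$, and at most $L=\kappa$ of the pairs lie in $T$. This proves the claim. Since every consecutive pair meets $T$,
\[
2|T|\le2+\sum_{j=1}^{N-1}\bigl|T\cap\{j,j+1\}\bigr|=2+(N-1)+P\le N+K+1,
\]
which is (c).
\end{proof}

\paragraph{Implementation.}
When the $f_k$ are group regrets, the tokens need not be listed. Let $N_i=q(y_1+\dots+y_i)$. By~\eqref{eq:interval}, $W_k([h,i])=a_{ki}(r_h-r_{h-1})$. The interval $[h,i]$ is active when $N_i-N_{h-1}$ is odd and less than $q$, and its last token is then $N_i$. So at most $m$ of the $v_j$ are nonzero. They can be computed in $O(gm)$ operations, using a sliding window for $h$ and one array of prefix sums for each parity of $N_{h-1}$. Each $T^\pm$ is a disjoint union of $O(K+1)$ arithmetic progressions, so computing $y^\pm$ takes $O(m(K+1))$ further operations.

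\subsection{The Optimal Number of Products}\label{sec:opt}

Repeating the halving step with random signs gives a lottery that protects $d$ chosen costs in every realization, and all other costs in expectation.

\begin{thm}\label{thm:round}
Let $d\ge0$, let $f_1,\dots,f_d$ be interval costs, and let $\|y\|\le p$. There is a lottery over $C_{p+d}$ such that
\begin{enumerate}
\item every menu $\cv$ in its support has $f_k(\cv)\le f_k(y)$ for $k=1,\dots,d$; and
\item $\E[f(\cv)]\le f(y)$ for every interval cost $f$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose first that $y\in2^{-L}\Z^m$. For $q=2^L,2^{L-1},\dots,2$, apply Lemma~\ref{lem:halve} with $K=d$, and replace $y$ by $y^+$ or $y^-$ according to a fair coin. We claim that $q\|y\|\le qp+d$ throughout. This holds initially. If it holds for $q$, then (c) gives
\[
\frac q2\|y^\pm\|\le\frac q2\,p+d+\frac12 .
\]
Both $\frac q2\|y^\pm\|$ and $\frac q2p+d$ are integers, so the claim holds for $q/2$. The final vector is integral, and its support $\cv$ has size at most $p+d$. The two conclusions follow from (a) and (b).

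For general $y$, round each coordinate down to a multiple of $2^{-L}$. Call the result $y^{(L)}$, and let $\pi^{(L)}$ be its lottery. Since $C_{p+d}$ is finite, a subsequence of the $\pi^{(L)}$ converges to a lottery $\pi$. A menu in the support of $\pi$ is in the support of infinitely many $\pi^{(L)}$. As $f(y^{(L)})\to f(y)$ for every interval cost, both conclusions pass to the limit.
\end{proof}

Taking the $g$ group regrets as the $f_k$, we see that $g$ extra products let any lottery keep its group guarantees in \emph{every} realization, while no individual consumer is worse off in expectation. If we want only one menu, we can save a product.

\begin{thm}\label{thm:main}
For any interval costs $f_1,\dots,f_g$ and any lottery $\mathcal C$ over $C_p$, there is a menu $\cv^*\in C_{p+g-1}$ with $f_k(\cv^*)\le\E_{\cv\sim\mathcal C}[f_k(\cv)]$ for all $k$. In particular, every instance with $g$ groups satisfies
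\[
\Rdet(S,p+g-1)\le\Rrand(S,p).
\]
A menu in $C_{p+g-1}$ whose group regrets are all at most $\Rrand(S,p)$ can be found in time $n^g\cdot\poly(g,b,\log n)$.
\end{thm}

\begin{proof}
Let $y$ be the marginals of $\mathcal C$, and apply Theorem~\ref{thm:round} to $f_1,\dots,f_{g-1}$. By its second conclusion, some $\cv^*$ in the support also has $f_g(\cv^*)\le f_g(y)$. Lemma~\ref{lem:marg} gives $f_k(y)\le\E_{\mathcal C}[f_k(\cv)]$ for all $k$. The running time is proved in Appendix~\ref{app:xp}.
\end{proof}

\subsection{A Near-Linear Time Algorithm for Many Groups}\label{sec:fast}

The only expensive part of the construction is finding a splitting with few cuts. The method of Alon and Graur~\cite{ag} finds one quickly, at the price of a logarithmic factor. Write $\log^+x=\max\{0,\log_2x\}$.

\begin{lemma}\label{lem:ag}
For any sequence of $N$ vectors in $\mathbb Q^g$, at most $n$ of them nonzero, we can find a $K$-splitting with $K+1\le g(\log^+(N/g)+3)$. The time is $n$ times a polynomial in $g$, $\log N$, and the bit length of an entry written over a common denominator.
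\end{lemma}

\begin{proof}
See Appendix~\ref{app:ag}.
\end{proof}

\begin{algorithm}[h]
\textbf{Input:} groups $G_1,\dots,G_g$ and a target number of products $p$.
\begin{enumerate}
\item Compute an optimal fractional menu $y$ by Theorem~\ref{thm:ante}.
\item Let $L=\lceil\log_2n\rceil$, and round each $y_i$ up to a multiple of $2^{-L}$.
\item For $q=2^L,\dots,4,2$, apply Lemma~\ref{lem:halve} to the $g$ group regrets, using the splitting of Lemma~\ref{lem:ag}. Replace $y$ by either $y^+$ or $y^-$.
\item Output the support of $y$.
\end{enumerate}
\caption{Lossless Rounding of the Optimal Lottery}\label{alg}
\end{algorithm}

\begin{thm}\label{thm:fast}
For any choice of signs, Algorithm~\ref{alg} runs in near-linear time and outputs a menu $\cv$ with
\[
\max_k\reg_{G_k}(\cv)\le\Rrand(S,p)
\qquad\text{and}\qquad
|\cv|\le p+g\bigl(7+\log_2(6+p/g)\bigr).
\]
If the signs are independent fair coins, then in addition each consumer's expected regret is at most her expected regret under the optimal lottery of Theorem~\ref{thm:ante}.
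\end{thm}

\begin{proof}
Step 2 increases no interval cost, so the claims about regret follow from Lemma~\ref{lem:halve}(a) and (b).

Let $A$ be the largest value of $\|y\|$ during the run, so that $|\cv|\le A$. After Step 2 we have $\|y\|\le p+1$. In the round with $q=2^l$ we have $N\le2^lA$, and $\|y\|$ grows by at most
\[
\frac{K+1}q\le2^{-l}g\bigl(\log^+(A/g)+l+3\bigr).
\]
Summing over $l\ge1$ gives $A\le p+1+g(\log^+(A/g)+5)$. With $\alpha=A/g$ and $\beta=6+p/g$, this implies $\alpha\le\beta+\log^+\alpha$. Since $\log_2\alpha\le\alpha/2$ for $\alpha\ge4$, we get $\alpha\le2\beta$. Substituting back gives $\alpha\le\beta+1+\log_2\beta$, which is the claimed bound.

There are $O(\log n)$ rounds, each with $N=\poly(n)$. Each takes near-linear time by Lemma~\ref{lem:ag} and the implementation in Section~\ref{sec:halve}.
\end{proof}

\section{Separations and Trade-offs}\label{sec:sep}

We now ask what can be achieved with fewer products. All instances constructed for this section have $r(\tau)=\tau$, the Markowitz frontier of cash and one risky asset with unit mean and variance.

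\subsection{Fewer Additional Products}

\begin{thm}\label{thm:trade}
Let $0\le s\le g-2$. Every instance with $g$ groups satisfies
\[
\Rdet(S,p+s)\le\Bigl\lceil\frac g{s+1}\Bigr\rceil\,\Rrand(S,p).
\]
Conversely, for every $p\ge g-s-1$ and every integer $M\ge2$, some instance with $g$ groups has
\[
\Rdet(S,p+s)\ge1-\frac1M
\qquad\text{and}\qquad
\Rrand(S,p)\le\frac{s+1}g .
\]
\end{thm}

Taking $s=g-2$ and $M>g$ shows that the number $p+g-1$ in Theorem~\ref{thm:main} is optimal for all $p\ge1$ and $g\ge2$. For $p\ge g-s-1$, the worst-case ratio is determined within a factor of two, and exactly when $s+1$ divides $g$.

\begin{proof}
For the upper bound, divide the groups into $s+1$ batches of at most $\lceil g/(s+1)\rceil$ groups. The sum of the regrets in a batch is an interval cost, and it bounds the regret of each group in the batch. Apply Theorem~\ref{thm:main} to these $s+1$ costs and an optimal lottery.

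For the lower bound, let $h=p+s+1\ge g$. For $i=1,\dots,h$, create $M^{h-i}$ consumers of tolerance $M^i$ in group $\min\{i,g\}$. Add consumers of tolerance $0$ until every group has size $M^h$. If the product $M^i$ is offered, the consumers at $M^i$ have no regret. If it is not, each has regret between $M^i-M^{i-1}$ and $M^i$, so together they contribute between $1-1/M$ and $1$ to the regret of their group.

A menu of $p+s=h-1$ products omits some $M^i$, which gives the first inequality. For the second, omit a uniformly random set of $s+1$ products among $M^1,\dots,M^g$, and offer the other $p$ products.
\end{proof}

\subsection{No Additional Products}

Our results also bound the additive loss when the budget of $p$ products is strict.

\begin{thm}\label{thm:strict}
Every instance satisfies
\[
\Rdet(S,p)\le\Rrand(S,p)+\frac{4(g-1)B}{p^2}.
\]
A menu in $C_p$ whose group regrets are at most $\Rrand(S,p)+O\bigl(Bg\log(2+p/g)/p^2\bigr)$ can be found in near-linear time. If $g$ divides $p+1$, some instance has $\Rdet(S,p)\ge\Rrand(S,p)+(g-1)B/(p+1)^2$.
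\end{thm}

\begin{proof}
See Appendix~\ref{app:strict}.
\end{proof}

\subsection{A Barrier to Removing the Logarithm}

We leave open whether $O(g)$ extra products can be achieved in time polynomial in $g$. An obstacle comes from necklace halving. There we are given a string of $N$ beads in $\kappa$ colors, each used an even number of times, and must cut it and share the pieces between two thieves so that each receives half of every color. The best polynomial-time guarantee we know is $O(\kappa\log(N/\kappa))$ cuts, by the method of~\cite{ag}.

\begin{thm}\label{thm:neck}
Suppose a polynomial-time algorithm always finds a menu of at most $p+s(p,g)$ products whose group regrets are at most $\Rrand(S,p)$. Then necklaces can be halved in polynomial time with at most $8s(N,2\kappa)+2$ cuts.
\end{thm}

\begin{proof}
See Appendix~\ref{app:neck}.
\end{proof}

\appendix

\section{Two-Sided Regret and Clustering on the Line}\label{app:general}

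Let $[m]$ index any finite set of candidate locations on a line. Suppose a consumer pays $\delta_j\in[0,\Lambda]$ for location $j$, where $\delta$ is first non-increasing and then non-decreasing. For a nonempty menu,
\[
\min_{j\in\cv}\delta_j=\int_0^\Lambda\ind{\cv\cap\{j:\delta_j\le t\}=\emptyset}\,dt .
\]
Each sublevel set is an interval or is empty, so the right side is an interval cost plus a constant. The existence statement of Theorem~\ref{thm:main} therefore applies to group averages of such costs; if it returns the empty menu, we add any location. This covers the two-sided regret of~\cite[Appendix~B]{diana} and every power of distance. In particular, for socially fair $k$-median and $k$-means on the line, $k+g-1$ centers match any lottery over $k$ centers for all $g$ groups at once.

\section{Omitted Proofs}

\subsection{Proof of the Running Time in Theorem~\ref{thm:main}}\label{app:xp}

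Take $y$ from Theorem~\ref{thm:ante}, with common denominator $Q$. Let $L\ge0$ be the least integer with $2^L>r_mn^2Q$, so that $L=\poly(g,b,\log n)$. Round $y$ down to $y^{(L)}\in2^{-L}\Z^m$. The weights of each group regret sum to at most $r_m$, so
\[
\reg_{G_k}(y^{(L)})\le\reg_{G_k}(y)+r_m\,n\,2^{-L}<\reg_{G_k}(y)+\frac1{nQ}.
\]
Starting from $y^{(L)}$, run the process in the proof of Theorem~\ref{thm:round} for the first $g-1$ groups, always choosing the sign that is better for $G_g$. By (a) and (b), no group regret increases. We obtain $\cv\in C_{p+g-1}$ with $\reg_{G_k}(\cv)<\reg_{G_k}(y)+1/(nQ)$ for all $k$. Both regrets are multiples of $1/(|G_k|Q)$, so $\reg_{G_k}(\cv)\le\reg_{G_k}(y)$.

It remains to find a $(g-1)$-splitting in each round. Discard the zero vectors, which leaves at most $m$. A splitting of the shorter sequence extends over the discarded cells with no new cuts. Enumerate the at most $m^{g-1}$ ways to assign $g-1$ ordered cuts to closed unit cells, allowing cuts to coincide or lie at an endpoint. For a fixed assignment, the splitting equations are linear in the positions of the cuts, and we solve a linear program in $g-1$ variables. One of these programs is feasible by the Hobby--Rice theorem. The total time is $n^g\cdot\poly(g,b,\log n)$. \qed

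\subsection{Proof of Lemma~\ref{lem:ag}}\label{app:ag}

Let $\rho=\lceil\log^+(N/g)\rceil$. Divide $[N]$ into at most $g$ blocks of consecutive indices, each of length at most $2^\rho$. We maintain $x\in[-1,1]^N$, constant on blocks, with $\sum_jx_ju_j=0$. Initially $x=0$. A block is \emph{open} if its value lies in $(-1,1)$.

Repeat the following $\rho$ times. Divide each open block of length greater than one as evenly as possible in two. Keeping the other blocks fixed, consider all values in $[-1,1]$ for the open blocks that satisfy $\sum_jx_ju_j=0$. They form a nonempty polytope, given by a box and $g$ equations. Move to a vertex, at which at most $g$ blocks remain open.

Each repetition adds at most $g$ blocks. At the end there are at most $g(\rho+1)$ blocks, and the open ones are single indices. We realize each open value with one cut inside its cell. Counting also the block boundaries, $K\le g(\rho+1)-1+g$, which gives the stated bound. Each repetition solves a linear program with at most $2g$ variables, whose coefficients are signed sums of input entries. This gives the running time. \qed

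\subsection{Proof of Theorem~\ref{thm:strict}}\label{app:strict}

For an integer $j\ge0$, let the \emph{$j$-grid} contain, for each $l=1,\dots,j$, the lowest level with return at least $lB/(j+1)$, if one exists. Under this menu, every consumer has regret at most $B/(j+1)$. Hence the convex function $\varphi(t)=\min_{\|y\|\le t}\max_k\reg_{G_k}(y)$ satisfies $0\le\varphi(j)\le B/(j+1)$.

Let $s=g-1$ for the first claim, and $s=\lfloor g(7+\log_2(6+p/g))\rfloor$ for the second. If $s\ge p/2$, the $p$-grid has regret at most $B/(p+1)\le4sB/p^2$. Otherwise, apply Theorem~\ref{thm:main} or Theorem~\ref{thm:fast}, respectively, with budget $p-s$. This gives a menu in $C_p$ with group regrets at most $\varphi(p-s)$. With $j=\lfloor p/2\rfloor$, convexity and Lemma~\ref{lem:marg} give
\[
\varphi(p-s)\le\varphi(p)+\frac s{p-j}\,\varphi(j)\le\Rrand(S,p)+\frac{4sB}{p^2}.
\]

For the last claim we use the separating instance of~\cite[Theorem~2]{diana}. Place one consumer at each tolerance $iB/(p+1)$, for $i=1,\dots,p+1$, and form $g$ groups of equal size. Every menu in $C_p$ omits a level, so some group has regret at least $gB/(p+1)^2$. Omitting one uniformly random level gives every consumer expected regret $B/(p+1)^2$. \qed

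\subsection{Proof of Theorem~\ref{thm:neck}}\label{app:neck}

Let $p=N$ and $s=s(N,2\kappa)$. We may assume $s<N$, since $N-1$ cuts always suffice. Place one consumer at each tolerance $1,\dots,2N$. Each color has an odd group and an even group, and bead $j$ puts consumers $2j-1$ and $2j$ in the respective groups of its color. A fair coin between all odd and all even products shows that $\Rrand(S,p)\le1/2$.

Run the algorithm, and pad its menu $\cv$ to size $N+s$. A consumer $i\notin\cv$ has regret at least $1$, and at least $2$ if also $i\ge2$ and $i-1\notin\cv$. Since every group has regret at most $1/2$, the menu omits at most half of each group, and the total regret is at most $N$.

Let $P_0$ and $P_2$ count the pairs $\{i,i+1\}\subseteq[2N]$ with zero and two elements in $\cv$. The total regret is at least $N-s+P_0$, so $P_0\le s$. Summing $|\cv\cap\{i,i+1\}|$ over all pairs gives $2N-1+P_2-P_0\le2(N+s)$, so $P_2\le3s+1$.

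Give bead $j$ to the first thief if $\cv\cap\{2j-1,2j\}=\{2j-1\}$, and to the second if this intersection is $\{2j\}$. Neither thief now has more than half of any color, so the remaining beads can be assigned to make the division exact. If beads $j$ and $j+1$ have different owners, then membership in $\cv$ does not alternate along $2j-1,\dots,2j+2$. This window therefore contains a pair counted by $P_0$ or $P_2$. Each pair lies in at most two windows, so the number of cuts is at most $2(P_0+P_2)\le8s+2$. \qed

\end{document}
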